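# Sharp convergence constant and search-region complexity for population-based multi-objective optimization under a bounded density

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a population-based algorithm with a fixed number $D\ge2$ of objectives. It keeps its non-dominated points and receives $m$ independent random points, whose law has density at most $K$ on $[0,1]^D$. Two quantities describe what has been achieved:

- the worst Pareto-rank $L_m$ in the front, when other operators may add arbitrary further points;
- the number $U_m$ of orthants needed to describe the region that the random points do not dominate.

The known general bounds are $L_m=O(D\log m/m)$ in probability and $U_m=O(m^{\lfloor D/2\rfloor})$. We show that under the density bound both quantities are governed by

$$\kappa=\frac D4\quad(D\text{ even}),\qquad \kappa=\frac D4-\frac1{12}\quad(D\text{ odd}).$$

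We prove that i) $\limsup mL_m/\log m\le\kappa$ almost surely, ii) $\mathbb E\,U_m\le m^{\kappa}(\log m)^{O(1)}$ for fixed $K$, and iii) one fixed law, with a suitable algorithm, attains both the constant and the exponent. We also determine the largest possible $\mathbb E\,U_m$ for every $2\le K\le m$, up to logarithmic factors.

## 1 Introduction

The paper [Source] studies evolutionary algorithms for multi-objective optimization (MOO) through two features: non-dominated points survive, and every generation contains a fresh random point. All other points are unrestricted. Its Theorem 5, stated under a bounded-density hypothesis, gives the rate $O(D\log m/m)$ for the Pareto-rank of the survivors. The proof is a VC-dimension argument and does not use the density.

We ask how far this rate can be improved when the density is used. The question comes down to counting the essentially different orthants of small probability. The same count settles a question of space complexity, namely the size of the orthant description of the search region. This size is also the number of boxes in a standard decomposition used for hypervolume computation.

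For fixed $D$ and bounded density, we:

- show that $m^{\kappa}(\log m)^{O(1)}$ orthants approximate all orthants of probability $O(\log m/m)$ within $1/m$;
- deduce the rate $(\kappa+o(1))\log m/m$ as an almost sure upper bound for every algorithm of [Source];
- bound the expected size of the search region, which in even dimension is at most the square root of the worst case, up to logarithmic factors;
- construct a law satisfying the hypotheses of [Source] on which neither the constant nor the exponent can be lowered.

Section 2 reviews earlier work. Sections 3 and 4 fix the notations and the class of algorithms. Section 5 contains the results (5.1: approximation of orthants; 5.2: upper bounds; 5.3: matching examples). Section 6 discusses their limits.

## 2 State of the art

For arbitrary sets of $m$ points, the largest number of maximal empty orthants is $\Theta(m^{\lfloor D/2\rfloor})$ ([Boissonnat et al., 1998], [Kaplan et al., 2008]). In MOO their apexes are called local upper bounds ([Klamroth et al., 2015]). They index a partition of the dominated region into boxes ([Kaplan et al., 2008], [Lacour et al., 2017]).

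For independent coordinates, their expected number is only $(1+o(1))\log^{D-1}m$ ([Dumitrescu and Jiang, 2013]; see also [Fill and Naiman, 2019]). The largest empty orthant then has probability of order $\log\log m/m$ ([Fill et al., 2024]). Independence excludes conflicting objectives. With a smooth front, the number of non-dominated points is instead of order $m^{1-1/D}$ ([Yukich, 2015]).

For a general bounded density, the best bound that we can extract from earlier work is as follows. A grid argument bounds the front by about $m^{1-1/D}$ points, and the worst-case theorem then gives the exponent $(1-1/D)\lfloor D/2\rfloor$ for $U_m$. The sampling technique of [Clarkson and Shor, 1989] turns such an exponent into a constant for the rate. Theorem 5 of [Source] itself gives the constant $2D/\log2$.

| $D$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $(1-1/D)\lfloor D/2\rfloor$ | 1/2 | 2/3 | 3/2 | 8/5 | 5/2 | 7/2 |
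| exact value $\kappa$ | 1/2 | 2/3 | 1 | 7/6 | 3/2 | 2 |

Thus our upper bounds are, to our knowledge, new for every $D\ge4$.

Several ingredients are classical. Dyadic decomposition of orthants comes from discrepancy theory and range searching. Approximation of small ranges from inside and outside is in the spirit of the cap coverings of [Bárány and Larman, 1988]. Splitting the coordinates into pairs is the usual worst-case construction (see [Lacour et al., 2017]). Independent inputs with adversarial bounded densities form the smoothed model of [Beier and Vöcking, 2004]. The new step is the encoding argument of Section 5.1.

## 3 Notations

We minimize, which differs from [Source] only by the reflection $x\mapsto\mathbf 1-x$. So $x\succ y$ means that $x\le y$ in every coordinate and $x\ne y$. We write $\vee$ for the coordinatewise maximum and $\log$ for the natural logarithm. Constants depend only on $D$ unless a subscript says otherwise.

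For a law $P$ with a density on $[0,1]^D$, put

$$R_y=\prod_{j=1}^D[0,y_j),\qquad r(y)=P(R_y)=P(x\succ y).$$

The function $r$ is continuous and nondecreasing.

The random draws are $x_1,\dots,x_m$. An orthant is *empty* if it contains none of them. Let

$$S_m=\max\{r(y): y\in[0,1]^D,\ R_y\text{ empty}\}.$$

A *corner* is a maximal $y\in[0,1]^D$ with $R_y$ empty, and $U_m$ is the number of corners. Their orthants form the minimal representation of the search region ([Klamroth et al., 2015]). If $R_y$ is empty, then $y$ is a corner exactly when

$$\text{for each } j \text{ with } y_j<1,\text{ some draw } p \text{ has } p_j=y_j \text{ and } p_i<y_i \text{ for all } i\neq j. \tag{1}$$

In particular $U_m\le(m+1)^D$.

Finally, define

$$\Phi(t,K)=\begin{cases}(Kt)^{D/4}&D\text{ even},\\ (Kt)^{(D-3)/4}\min\{t,(Kt)^{2/3}\}&D\text{ odd}.\end{cases}$$

We have $\Phi(t,K)\le(Kt)^\kappa$, and $\Phi(\theta t,K)\le\theta^{D/3}\Phi(t,K)$ for $\theta\ge1$.

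## 4 Evolutionary algorithm and hypothesis

We use the scheme of [Source]. Start from $PF_0=\emptyset$. Generation $n$ consists of

- the previous front $PF_{n-1}$;
- at least one new independent draw with law $P$;
- any finite set of further points.

Then $PF_n$ is the set of non-dominated points of this generation. This covers hypotheses H0, H1 and H5 of [Source]. The remaining hypotheses are as follows.

- H2 and H4 hold automatically for Pareto-dominance ([Source], Section 4).
- H3, which we read for points of the support of $P$, asks that each non-optimal point be worse in every coordinate than some Pareto-optimal point.
- H6 asks that $P$ have a bounded density. We call the bound $K$.

Our upper bounds do not need H3.

When $m$ draws have been used up to generation $n$, the criterion of [Source] is $L_m=\max_{y\in PF_n}r(y)$. By transitivity, no past draw dominates a member of $PF_n$. Hence, for every algorithm,

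$$L_m\le S_m. \tag{2}$$

## 5 Proofs

### 5.1 Approximation of orthants

We will describe an apex by revealing its binary digits in batches. In each batch, the digits of one coordinate will be almost free. The following lemma chooses the order of the batches.

For a sequence $b^1,\dots,b^q$ in $\mathbb R_+^D$, set

$$c^0=0,\qquad c^t=c^{t-1}\vee b^t,\qquad \delta^t=c^t-c^{t-1},\qquad \gamma_t=|\delta^t|_1-|\delta^t|_\infty .$$

We call $\gamma_t$ the *cost* of step $t$.

**Lemma 1: (ordering)** *Let $\lambda>0$, and let $\mathcal B\subset\mathbb R_+^D$ be finite and non-empty, with $|b|_1\le\lambda$ for all $b\in\mathcal B$.*

*(a) Some ordering of $\mathcal B$ has $\sum_t\gamma_t\le\kappa\lambda$.*

*(b) If $D$ is odd, some ordering has $\sum_{t\ge2}\gamma_t\le(D-3)\lambda/4$.*

**Proof:** Let $a=\bigvee\mathcal B$. Assign each coordinate $j$ to one vector $b\in\mathcal B$ with $b_j=a_j$, called its *owner*. We prove both claims by induction on $|\mathcal B|$.

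*Step 1: reduction.* Suppose that $|\mathcal B|\ge2$ and that some $b$ owns at most one coordinate. Order the other vectors by induction and put $b$ last. Its increment has at most one non-zero coordinate, so its cost is zero. We may therefore assume that every vector owns at least two coordinates. This includes the case $|\mathcal B|=1$.

*Step 2: a greedy rule.* Let $c\neq a$ be the maximum of the vectors already listed, and let $u=a-c$. Choose $i$ with $u_i$ largest, and list the owner $b$ of $i$. The increment $\delta=(b-c)_+$ satisfies $\delta\le u$ and $\delta_i=u_i$. Thus $|\delta|_\infty=u_i$.

For every $j$ we have $a_j\delta_j\le b_ju_j$. This is clear if $\delta_j=0$. Otherwise it reads $a_j(b_j-c_j)\le b_j(a_j-c_j)$, which follows from $b_j\le a_j$. Summing over $j$ gives $\sum_ja_j\delta_j\le\lambda u_i$. The cost of the step is therefore at most $\sum_j\delta_j(1-a_j/\lambda)$.

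Repeat the rule until $a$ is reached, then append the unused vectors at no cost. Starting from any $c$, the total cost is at most

$$\sum_j(a_j-c_j)(1-a_j/\lambda). \tag{3}$$

*Step 3: proof of (a).* Take $c=0$ and put $\alpha_j=a_j/\lambda$. Consider the $s\ge2$ coordinates owned by one vector. Their $\alpha_j$ have a sum $\sigma\le1$. Over these coordinates, the Cauchy–Schwarz inequality gives

$$\sum\alpha_j(1-\alpha_j)\le\sigma-\frac{\sigma^2}s\le1-\frac1s=\frac s4-\frac{(s-2)^2}{4s}.$$

The group sizes $s$ add up to $D$, so (3) is at most $\lambda D/4$. If $D$ is odd, some group has $s\ge3$, and then $(s-2)^2/(4s)\ge1/12$.

*Step 4: proof of (b).* List first a vector owning at least three coordinates, then use the greedy rule. These coordinates contribute nothing to (3). Every other coordinate contributes at most $\lambda/4$. ∎

**Proposition 2: (few small orthants)** *Let $A>0$, $m\ge2$ and $1\le K\le m$, and let $P$ have density at most $K$. There is a set $\mathcal N\subset[0,1]^D$ with*

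$$|\mathcal N|\le C_A(\log m)^{3D^2}\,\Phi(m,K)$$

*such that, for every $y$ with $r(y)\le A\log m/m$, some $z\in\mathcal N$ satisfies $z\le y$ and $r(y)-r(z)\le1/m$.*

**Proof:** We may assume $A\ge1$. Put

$$\varepsilon=\frac{A\log m}m,\qquad T=\lceil\log_2(2DKm)\rceil,\qquad\tau=\frac1{2mT^D},\qquad\lambda=\log_2\frac K\tau .$$

*Step 1: rounding.* Replace each $y_j$ by the largest multiple of $2^{-T}$ that is at most $y_j$ and less than 1. The mass lost is at most $DK2^{-T}\le1/(2m)$. From now on, $y$ ranges over these grid points with $r(y)\le\varepsilon$.

*Step 2: heavy boxes.* Write $[t]_k=2^{-k}\lfloor2^kt\rfloor$, and $[y]_b=([y_j]_{b_j})_j$ for an integer vector $b$. The orthant $R_y$ is the disjoint union of the boxes

$$B(y,b)=\prod_j\big[\,[y_j]_{b_j-1},\,[y_j]_{b_j}\big),\qquad b\in\{1,\dots,T\}^D.$$

Each box is either empty as a set, or has side lengths $2^{-b_j}$ and upper vertex $[y]_b$.

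Call $b$ *heavy for $y$* if $P(B(y,b))\ge\tau$. In that case $\tau\le K2^{-|b|_1}$, that is, $|b|_1\le\lambda$.

Let $a$ be the maximum of the heavy vectors, with $a=0$ if there are none. Define $z(y)=[y]_a$. Then $z(y)\le y$, and $R_{z(y)}$ contains all the heavy boxes. Hence

$$r(y)-r(z(y))\le T^D\tau=1/(2m).$$

Let $\mathcal N$ be the set of all $z(y)$. It remains to count it.

*Step 3: one coordinate is almost free.* For each $b$, let

$$W_b=\{[y]_b: b\text{ is heavy for }y\}.$$

The points $w\in W_b$ are upper vertices of disjoint boxes of mass at least $\tau$, and they satisfy $r(w)\le\varepsilon$. In particular $|W_b|\le1/\tau$.

Now take the points of $W_b$ on a line parallel to any coordinate axis. Their boxes all lie in the orthant of the highest of these points. So such a line contains at most $\varepsilon/\tau$ points of $W_b$.

*Step 4: encoding.* For each $y$ with $a\ne0$, select at most $D$ heavy vectors whose maximum is $a$. Order them as $b^1,\dots,b^q$ by Lemma 1(a). At most $DT^{D^2}$ sequences can occur. Fix one, and count the possible values of $[y]_{c^t}$ for $t=1,\dots,q$ in turn.

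Given $[y]_{c^{t-1}}$, coordinate $j$ of $[y]_{b^t}$ has at most $2^{\delta^t_j}$ possible values. Specify all coordinates except one with the largest $\delta_j^t$. This allows at most $2^{\gamma_t}$ choices. Since $[y]_{b^t}\in W_{b^t}$, Step 3 leaves at most $\varepsilon/\tau$ choices for the last coordinate. Finally, $[y]_{c^{t-1}}$ and $[y]_{b^t}$ together determine $[y]_{c^t}$.

As $z(y)=[y]_{c^q}$ and $\varepsilon/\tau\ge1$, each sequence accounts for at most $(\varepsilon/\tau)^D(K/\tau)^\kappa$ points of $\mathcal N$.

For odd $D$, we may instead use Lemma 1(b) and specify $[y]_{b^1}\in W_{b^1}$ directly. This gives at most $(\varepsilon/\tau)^D\tau^{-1}(K/\tau)^{(D-3)/4}$ points per sequence. Taking the better count,

$$|\mathcal N|\le1+DT^{D^2}(\varepsilon/\tau)^D\,\Phi(1/\tau,K).$$

Here $T=O(\log m)$, $\varepsilon/\tau=2AT^D\log m$ and $1/\tau=2T^Dm$. The resulting power of $\log m$ is at most $D^2+D(D+1)+D^2/3\le3D^2$. ∎

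### 5.2 Upper bounds: convergence rate and space complexity

**Theorem 3: (convergence rate)** *Let $m\ge2$ and $1\le K\le m$. Let $x_1,\dots,x_m$ be independent, each with density at most $K$, and let $P$ be the average of their laws. For every $A>0$,*

$$\Pr\Big(S_m\ge \frac{A\log m}m\Big)\le C_A(\log m)^{3D^2}\,\Phi(m,K)\,m^{-A}. \tag{4}$$

*Consequently, for every law satisfying H6 and every algorithm of Section 4,*

$$\limsup_{m\to\infty}\frac{mL_m}{\log m}\le\kappa\qquad\text{almost surely.}$$

**Proof:** *Step 1.* Suppose that the event in (4) occurs. By continuity, some empty orthant has mass exactly $A\log m/m$. Proposition 2 gives $z\in\mathcal N$ with $R_z$ empty and $mr(z)\ge A\log m-1$. A fixed such orthant is empty with probability at most $e^{-mr(z)}\le e\,m^{-A}$. A union bound proves (4).

*Step 2.* Now let the law be fixed, and take $A>\kappa$. The bounds (4) are summable along

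$$m_\ell=\lceil e^{\sqrt\ell}\,\rceil .$$

By the Borel–Cantelli lemma, almost surely $S_{m_\ell}<A\log m_\ell/m_\ell$ for all large $\ell$. Since $S_m$ is nonincreasing and $m_{\ell+1}/m_\ell\to1$, we get $\limsup mS_m/\log m\le A$. Let $A$ decrease to $\kappa$ along a sequence, and use (2). ∎

**Theorem 4: (size of the search region)** *Let $m\ge2$ and $1\le K\le m$. For $m$ independent draws, each with density at most $K$,*

$$\mathbb E\,U_m\le C(\log m)^{4D^2}\,\Phi(m,K).$$

**Proof:** Let $P$ be the average law, and take $\mathcal N$ from Proposition 2 with $A=5D$. Form all points obtained from a point of $\mathcal N$ by setting some coordinates (possibly none) to 1. Let $\mathcal M$ consist of those with $r\le5D\log m/m$. Then $|\mathcal M|\le2^D|\mathcal N|$.

*Step 1: every $y$ with $r(y)\le2D\log m/m$ lies below a point of $\mathcal M$.* For $j=1,\dots,D$ in turn, raise coordinate $j$ until either the mass has grown by $2/m$ or the coordinate has reached 1. The final point $y'$ satisfies $r(y')\le5D\log m/m$. Take $z\in\mathcal N$ with $z\le y'$ and $r(y')-r(z)\le1/m$.

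If $y'_j<1$, the slab added at stage $j$ has mass $2/m$. It lies in $R_{y'}$, and its points have $j$-th coordinate at least $y_j$. This slab must meet $R_z$, so $z_j>y_j$.

Now set to 1 the coordinates of $z$ at which $y'$ equals 1. The resulting point $z'$ satisfies $y\le z'\le y'$. In particular it belongs to $\mathcal M$.

*Step 2: corners below one point.* Fix $z'\in\mathcal M$, and let $Z$ count the draws in the closed box $[0,z']$. By (1), each coordinate of a corner $y\le z'$ is either 1 or the corresponding coordinate of one of these draws. So there are at most $(1+Z)^D$ such corners.

The variable $Z$ is a sum of independent Bernoulli variables with total mean at most $5D\log m$. Hence $\mathbb E(1+Z)^D=O(\log^Dm)$.

*Step 3: conclusion.* If $S_m<2D\log m/m$, Step 1 covers every corner. Otherwise we use $U_m\le(m+1)^D\le m^{2D}$. Thus

$$\mathbb E\,U_m\le C|\mathcal M|\log^Dm+m^{2D}\Pr(S_m\ge2D\log m/m).$$

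Proposition 2 and (4) bound the two terms. ∎

**Interpretation:** The algorithm of [Kaplan et al., 2008] takes $n$ mutually non-dominated points having $U$ corners. It computes the corners, and a partition of the dominated region into $U$ boxes, in time $O(U\log^{D-1}n)$ (see [Lacour et al., 2017], Section 2). The front itself can be extracted in time $m(\log m)^{O(1)}$ ([Kung et al., 1975]). Under the hypotheses of Theorem 4, the search region and the hypervolume are therefore computed in expected time $(m+\Phi(m,K))(\log m)^{O(1)}$.

### 5.3 Lower bounds: matching examples

Partition the coordinates into *blocks*. All blocks are pairs, except for one triple when $D$ is odd. Then

$$\sum_G\Big(1-\frac1{|G|}\Big)=\kappa. \tag{5}$$

We define a *gadget* in a cube $Q=q+[0,h)^D\subset[0,1]^D$. In the formulas below, $Q$ is rescaled to $[0,1)^D$.

For a block $G$ of size $s$, choose an integer $n_G\ge1$. Consider the vectors $u\in\{1,\dots,n_G\}^G$ with $\sum_ju_j=n_G+s-1$. There are $\binom{n_G+s-2}{s-1}$ of them, a number between $n_G^{s-1}/2$ and $n_G^{s-1}$. Keep $N_G\geq1$ of these vectors. Each kept vector defines a *cell*

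$$C_{G,u}=\prod_{j\in G}\Big[\frac12+\frac{u_j-1}{2n_G},\ \frac12+\frac{u_j}{2n_G}\Big)\times\prod_{j\notin G}\Big[0,\frac12\Big).$$

The cells are disjoint. In the original scale, $C_{G,u}$ has volume $(h/2)^Dn_G^{-s}$.

A choice $\mathbf u=(u^G)_G$ of one cell per block defines an *apex*

$$y(\mathbf u)_j=\frac12+\frac{u_j^G}{2n_G}\qquad(j\in G).$$

Distinct vectors with the same sum are incomparable. It follows that

- $R_{y(\mathbf u)}$ contains the chosen cells and meets no other cell;
- distinct apexes are incomparable.

The *shadow* of the gadget is the orthant $H=R_{q+h\mathbf 1}$. A *gadget measure* $\mu$ spreads a mass $w_G$ uniformly on each cell of block $G$. When $P=\mu+\nu$, we regard each draw as coming either from $\mu$ or from $\nu$.

**Lemma 5: (corners of a gadget)** *Let $m\ge2D$ and $P=\mu+\nu$, where $\mu$ is a gadget measure with all $w_G\ge1/m$, and $\nu(H)\le1/m$. Then $m$ independent draws from $P$ satisfy $\mathbb E\,U_m\ge c\prod_GN_G$, with $c>0$.*

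**Proof:** Fix $\mathbf u$. In the chosen cell of each block $G$, shrink the sides indexed by $G$ towards their lower ends, until the $\mu$-mass is $1/m$. Call the resulting box $C'_G$. Consider the following event:

1. no draw from $\nu$ lies in $H$;
2. each $C'_G$ receives exactly $|G|$ draws from $\mu$;
3. in each $C'_G$, the maxima of the coordinates $j\in G$ are attained by distinct draws.

There are at most $D-1$ blocks. So items 1 and 2 hold together with probability at least

$$\frac{m!}{(m-D)!\,\prod_G|G|!}\;m^{-D}\Big(1-\frac Dm\Big)^m\ge\frac{8^{-D}}{\prod_G|G|!}.$$

Given these items, item 3 has probability $\prod_G|G|!/|G|^{|G|}$.

On this event, for $j\in G$, let $y_j$ be the maximum in item 3. Then $y\le y(\mathbf u)$, and $R_y$ meets the cells only inside the boxes $C'_G$. Each draw in these boxes shares a coordinate with $y$. Hence $R_y$ is empty.

Almost surely, the draw attaining $y_j$ is strictly below $y$ in the other coordinates of its block. In the coordinates outside its block it is below the midpoint of $Q$, hence strictly below $y$. By (1), $y$ is a corner.

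Different choices of $\mathbf u$ give different corners. Summing over $\mathbf u$ proves the lemma. ∎

**Theorem 6: (tightness for every density bound)** *For $2\le K\le m$, there is a law with density at most $K$ for which $\mathbb E\,U_m\ge c\,\Phi(m,K)$.*

**Proof:** Since $U_m\ge1$, we may assume $m\ge4^D$. Take $Q=[0,1/2)^D$. For a block of size $s$, set

$$n_G=\big\lfloor(4^{-D}Km)^{1/s}\big\rfloor,\qquad N_G=\min\Big\{\binom{n_G+s-2}{s-1},\Big\lfloor \frac mD\Big\rfloor\Big\},\qquad w_G=\frac1m .$$

The gadget has density $4^Dn_G^s/m\le K$ on the cells of $G$, and total mass at most $1/2$. Spread the remaining mass uniformly on $[0,1]^D\setminus Q$. This part has density at most 2 and avoids the shadow.

Now $N_G\ge c\min\{m,(Km)^{1-1/s}\}$. For pairs the minimum is $(Km)^{1/2}$, because $K\le m$. Lemma 5 concludes. ∎

**Interpretation:** By Theorems 4 and 6, $\Phi(m,K)$ is the smoothed complexity of the search region for $2\le K\le m$, up to logarithmic factors. It grows from order $m^\kappa$ at $K=2$ to the worst-case order $m^{\lfloor D/2\rfloor}$ at $K=m$.

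The law of Theorem 6 depends on $m$. A convergence rate concerns a single law, and the next theorem provides one.

**Theorem 7: (the constant and the exponent are attained)** *For every $D\ge2$, there is a law $P$ satisfying H2, H3, H4 and H6, whose support is a simplex and whose Pareto front is a facet of this simplex, such that:*

*(a) $\mathbb E\,U_m\ge m^\kappa(\log m)^{-O(1)}$ for all large $m$;*

*(b) some algorithm of Section 4 satisfies*

$$\lim_{m\to\infty}\frac{mL_m}{\log m}=\kappa\qquad\text{almost surely.}$$

*In each generation this algorithm adds one draw and at most two further points of the support. These points depend only on the previous front and on the generation number.*

**Proof:** *Step 1: the support.* Let $e_1,\dots,e_D$ be the standard basis. Put $F=\operatorname{conv}(e_1,\dots,e_D)$ and $\Omega=\operatorname{conv}(F\cup\{\mathbf 1\})$.

The points of $F$ minimize $|x|_1$ on $\Omega$, so they are Pareto-optimal. A point $y\in\Omega\setminus F$ has positive coordinates and $|y|_1>1$. The point $y/|y|_1\in F$ is therefore better in every coordinate. So any law with support $\Omega$ has front $F$ and satisfies H3.

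*Step 2: the cubes.* For $\ell\ge\ell_0$, with $\ell_0$ large, put

$$Q_\ell=\frac{\mathbf 1}D+\frac{e_1-e_2}\ell+[0,\ell^{-3})^D .$$

Near $\mathbf 1/D$, the set $\Omega$ coincides with the half-space $\sum_jx_j\ge1$. Hence it contains the closures of these cubes.

We have $1/\ell-1/(\ell+1)>\ell^{-3}$. So for $k>\ell$, every point of $\overline{Q_k}$ has a smaller first coordinate and a larger second coordinate than every point of $\overline{Q_\ell}$. Points of different closed cubes are thus incomparable, and the shadow $H_\ell$ of $Q_\ell$ meets no other cube.

*Step 3: the law.* Recall that $m_\ell=\lceil e^{\sqrt\ell}\rceil$. Put a gadget measure $\mu_\ell$ in $Q_\ell$, with the following parameters for a block of size $s$:

$$n_G=\big\lfloor(m_\ell\,\ell^{-4D})^{1/s}\big\rfloor,\qquad N_G=\binom{n_G+s-2}{s-1},\qquad w_G=\frac{\log(N_G/\ell^2)}{m_\ell}.$$

Then

$$m_\ell^{1-1/s}\,\ell^{-O(1)}\le N_G\le m_\ell^{1-1/s},\qquad w_G\sim\Big(1-\frac1s\Big)\frac{\log m_\ell}{m_\ell}. \tag{6}$$

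The density of $\mu_\ell$ is at most $2^D\ell^{-D}\log m_\ell$, which is bounded in $\ell$. Its mass is $O(m_\ell^{-1/3}\log m_\ell)$, which is summable. Choose $\ell_0$ so large that all $w_G$ are positive and the total mass is at most $1/2$.

Give the remaining mass to a measure $\nu_0$ on $\Omega$ with density proportional to $\exp(-1/(|x|_1-1))$. Set

$$P=\nu_0+\sum_{\ell\ge\ell_0}\mu_\ell .$$

This law has a bounded density and support $\Omega$. On $H_\ell$ we have $|x|_1-1\le D\ell^{-3}$. Therefore

$$(P-\mu_\ell)(H_\ell)=\nu_0(H_\ell)=O\big(e^{-\ell^3/D}\big). \tag{7}$$

*Step 4: proof of (a).* Let $m\in(m_{\ell-1},m_\ell]$ be large. Then $m\sim m_\ell$ and $\ell=O(\log^2m)$. By (6) and (7), Lemma 5 applies with $\mu=\mu_\ell$. The claim follows from (5) and (6).

*Step 5: unvisited cells.* Call $\ell$ *good* if, among the first $m_\ell$ draws,

- none from $P-\mu_\ell$ lies in $H_\ell$;
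- in each block of gadget $\ell$, at least two cells receive no draw from $\mu_\ell$.

By (7), the first condition fails with summable probability.

For the second, let $Z_G$ count the cells of block $G$ that receive no draw from $\mu_\ell$. Since $m_\ell w_G^2\to0$,

$$\mathbb E\,Z_G=N_G(1-w_G)^{m_\ell}\sim\ell^2 .$$

The indicators of two distinct cells are negatively correlated, because $1-2w_G\le(1-w_G)^2$. Hence $\operatorname{Var}Z_G\le\mathbb E\,Z_G$, and Chebyshev's inequality gives $\Pr(Z_G<2)=O(\ell^{-2})$. By the Borel–Cantelli lemma, almost surely all large $\ell$ are good.

*Step 6: the algorithm.* At generation $m\in(m_{\ell-1},m_\ell]$ with $\ell\ge\ell_0$, look for two apexes of gadget $\ell$ that use different cells in every block and are not dominated by $PF_{m-1}$. If such pairs exist, add the first one in a fixed order. In every generation, add the draw $x_m$.

All apexes of all gadgets are pairwise incomparable, so only a draw can eliminate an apex. Almost surely no draw shares a coordinate with an apex. A draw then dominates an apex exactly when it lies in its orthant.

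Suppose that $\ell$ is good. The unvisited cells show that a suitable pair exists. Whichever pair is selected, $x_m$ lies in at most one of its two orthants: a draw from $\mu_\ell$ belongs to a single cell, and any other draw avoids $H_\ell$. So one of the two apexes belongs to $PF_m$. By (5) and (6),

$$L_m\ge\sum_Gw_G=(\kappa+o(1))\frac{\log m}m .$$

Theorem 3 gives the reverse inequality. ∎

**Interpretation:** In the class of algorithms of [Source], neither the factor $\log m$ nor the linear dependence on $D$ can be removed from its Theorem 5. The best asymptotic constant is exactly $\kappa$.

**Remark:** The growth with $D$ is caused by the further points. If the population contains only draws, a union bound over them gives $\Pr(L_m>\varepsilon)\le m(1-\varepsilon)^{m-1}$. The constant is then at most 1, in probability, in every dimension. Two further points per generation suffice to raise it to $\kappa$, which exceeds 1 for $D\ge5$.

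## 6 Conclusion

For a fixed number of objectives and a bounded density, we have obtained

- the exact worst-case constant $\kappa$ in the almost sure convergence rate of the Pareto-rank, over the algorithms of [Source];
- the largest expected size of the search region of $m$ independent draws, namely $\Phi(m,K)$ up to logarithmic factors for $2\le K\le m$;
- one law, satisfying the hypotheses of [Source], on which both the constant and the exponent are attained.

The results have three limits. The logarithmic factors have not been optimized, and we do not know whether Theorem 4 holds without them. The density and the extra operator in Theorem 7 are adversarial, so the lower bounds concern guarantees for the whole class and do not predict the behaviour of a particular heuristic. Finally, the arguments rely on orthants, and they do not address the non-transitive dominance relations of multi-modal optimization.

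## References

[Source] The source paper, on convergence proofs, convergence rates and space complexity of population-based multi-objective and multi-modal algorithms. Hypotheses H0–H6 refer to its Sections 4 and 5.3.

[Bárány and Larman, 1988] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

[Beier and Vöcking, 2004] R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69.

[Boissonnat et al., 1998] J.-D. Boissonnat, M. Sharir, B. Tagansky, M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete Comput. Geom.* 19.

[Clarkson and Shor, 1989] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

[Dumitrescu and Jiang, 2013] A. Dumitrescu, M. Jiang. Maximal empty boxes amidst random points. *Combin. Probab. Comput.* 22.

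[Fill and Naiman, 2019] J. A. Fill, D. Q. Naiman. Generating Pareto records. arXiv:1901.05621.

[Fill et al., 2024] J. A. Fill, D. Q. Naiman, A. Sun. Sharpened localization of the trailing point of the Pareto record frontier. arXiv:2402.17221.

[Kaplan et al., 2008] H. Kaplan, N. Rubin, M. Sharir, E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.* 38.

[Klamroth et al., 2015] K. Klamroth, R. Lacour, D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European J. Oper. Res.* 245. arXiv:1502.06111.

[Kung et al., 1975] H. T. Kung, F. Luccio, F. P. Preparata. On finding the maxima of a set of vectors. *J. ACM* 22.

[Lacour et al., 2017] R. Lacour, K. Klamroth, C. M. Fonseca. A box decomposition algorithm to compute the hypervolume indicator. *Comput. Oper. Res.* 79. arXiv:1510.01963.

[Yukich, 2015] J. E. Yukich. Surface order scaling in stochastic geometry. *Ann. Appl. Probab.* 25.
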